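# Recursive Least Squares FIR Filtering with Exponential or Piecewise Polynomial Windows in Polylogarithmic Time per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive least squares (RLS) filter with $n$ taps defines a new positive definite system at every sample and must return its output before the next sample arrives. For finite impulse response (FIR) filters, the classical fast algorithms spend $O(n)$ operations per sample, and block algorithms spend about $\sqrt n$. We give two deterministic methods that compute the outputs without delay, at polylogarithmic worst-case cost per sample. The solution vectors are kept implicitly and are produced on request. The first method treats sliding and exponential windows with the customary fast RLS initialization, and uses $O(\log^2 n)$ operations per sample in exact arithmetic. The second treats bounded signals, any nonnegative piecewise polynomial window of length $m$, and any positive definite Toeplitz regularization matrix $R$. Consecutive coefficient matrices may then differ by a matrix of full rank. The error is at most $\epsilon$ at all times, rounding included. The number of bit operations per sample is polynomial in $\log(nm/\epsilon)$, in $\log(\|R\|+\|R^{-1}\|)$, in the input word length, and in the size of the description of the window.

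**Key words.** multiple linear systems, recursive least squares, Galerkin projection, Toeplitz matrices, hierarchical matrices

**AMS subject classifications.** 65F05, 65Y20, 93E24

## 1. Introduction

This paper concerns the linear systems $A^{(t)}x^{(t)}=b^{(t)}$, $t=1,2,\dots$, where

$$
A^{(t)}=R+\sum_{s<t}\omega(t-s)\,a_sa_s^T,\qquad b^{(t)}=\sum_{s<t}\omega(t-s)\,d_sa_s, \tag{1}
$$

and $a_s=(u_s,u_{s-1},\dots,u_{s-n+1})^T$. The real signals $u_s$ and $d_s$ vanish for $s\le0$, the matrix $R$ is positive definite, and the *window* $\omega\ge0$ vanishes outside $\{1,\dots,m\}$. In step $t$, an algorithm reads $u_t$, returns

$$
y_t=a_t^Tx^{(t)}, \tag{2}
$$

and then reads $d_t$. Later samples may depend on earlier outputs. The output $y_t$ is the quantity used in echo cancellation, equalization, and linear prediction. Writing down $x^{(t)}$ takes $n$ operations, so a sublinear algorithm can supply this vector only on request.

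In [3], Chan and Ng studied how work can be shared among systems with different but related matrices. They solve one *seed* system and project the others onto its Krylov subspace. Their two structured cases are a change of regularization parameter and a change of low rank, the latter motivated by (1). Like the conjugate gradient approach of Ng and Plemmons [15], their method spends at least one matrix-vector product on each system.

For unstructured rows $a_s$, a Woodbury update costs $O(n^2)$; see Jiang, Peng, and Weinstein [11] for conditional lower bounds. For the shifted rows in (1), the fast Kalman and fast transversal filters [12, 5, 6] cost $O(n)$ per sample. In [21, 13], Slock and Maouche accumulated the updates over one block and applied them by the fast Fourier transform (FFT). This gives order $\sqrt n$ up to logarithms, the lowest cost we have found in the literature. All these recursions need a window that makes the update of low rank after scaling. Their rounding errors can also grow with $t$, which has led to stabilized variants of cost $O(n)$ [20, 17].

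Here we reduce the cost per sample to a power of a logarithm.

- For sliding and exponential windows with the initialization (3) below, $O(\log^2n)$ exact operations per step suffice (Theorem 3.2). The outputs of $n$ consecutive systems thus cost as much as one classical superfast Toeplitz solve.
- For bounded signals, piecewise polynomial windows, and Toeplitz $R$, the outputs can be computed to within $2^{-\ell}$ with $\ell^{O(1)}$ bit operations per step (Theorem 3.7). Here $\ell$ bounds $\log n$, $\log m$, $\log\|R^{\pm1}\|$, the word length, and the size of the description of the window. No excitation or statistical assumption is made, and errors do not accumulate.

The second result extends to Hann, Hamming, and power-law windows, to exponential forgetting with a regularization that does not fade, and to a regularization parameter chosen anew in each step. For these problems we know of no earlier algorithm with sublinear cost per sample.

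Several ingredients are borrowed. Method I starts from the fast transversal recursions and the accumulated updates of [13]. It combines them with the doubling of superfast Schur algorithms [1] and the scheduling of delay-free convolution [7]. Method II uses nested Woodbury updates, as in dynamic matrix algorithms with lookahead [19], and a splitting into near and far samples, as in the fast multipole method [9]. It also uses hierarchical matrices [10] and the compressibility of Toeplitz matrices in the Fourier basis [14, 4, 2]. Its main new points are a seed space that contains the effect of samples not yet seen, and a rank bound for the projected matrices that is uniform over all time scales.

Section 2 derives the two methods. Section 3 proves the bounds and treats two special cases. Section 4 contains concluding remarks.

## 2. Derivation of the algorithms

Both methods arrange time into nested dyadic blocks. For a block of length $L$ we keep roughly $L$ numbers, obtained from those of a block twice as long. Vector indices start at $0$, and $\|\cdot\|$ is the Euclidean or spectral norm.

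**Method I.** Let $0<\beta\le1$, $\mu>0$, and $m\le\infty$, and take

$$
\omega(k)=\beta^k\quad(1\le k\le m),\qquad R=\mu\beta^t\operatorname{diag}(1,\beta^{-1},\dots,\beta^{1-n}). \tag{3}
$$

Scale $u_s$ and $d_s$ by $\beta^{-s/2}$, and the unknown $x_i$ by $\beta^{-i/2}$. The least squares functional behind (1) becomes $\beta^t$ times the functional for $\beta=1$. The scaling costs $O(1)$ per step, so we assume $\beta=1$. Then

$$
A^{(t+1)}=A^{(t)}+U_t\Lambda U_t^T,\qquad U_t=[a_t,\ a_{t-m}],\qquad\Lambda=\operatorname{diag}(1,-1),
$$

where terms with index $t-m$ are zero if $m=\infty$. Put

$$
G_t=(A^{(t)})^{-1}U_t,\qquad H_t=\Lambda+U_t^TG_t .
$$

The matrix $H_t$ is invertible, since $\det H_t=-\det A^{(t+1)}/\det A^{(t)}$.

A hat denotes the same quantity for $n+1$ taps. Let $f_t$ and $g_t$ be the first and last columns of $(\hat A^{(t)})^{-1}$, and let $\phi_t,\psi_t>0$ be its first and last diagonal entries. The leading and trailing blocks of order $n$ of $\hat A^{(t)}$ are $A^{(t)}$ and $A^{(t-1)}$. Block inversion therefore gives

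$$
(\hat A^{(t)})^{-1}=\big(0\oplus(A^{(t-1)})^{-1}\big)+\frac{f_tf_t^T}{\phi_t}
=\big((A^{(t)})^{-1}\oplus0\big)+\frac{g_tg_t^T}{\psi_t}. \tag{4}
$$

Identify a column $(x_i)$ with the polynomial $\sum x_iz^i$. Set $\xi=\hat U_t^Tf_t$ and $\chi=\hat U_t^Tg_t$. The first and last $n$ rows of $\hat U_t$ form $U_t$ and $U_{t-1}$. Hence (4) gives the first two lines below, and Woodbury's formula gives the others:

$$
\begin{aligned}
\hat G_t&=zG_{t-1}+f_t\xi^T/\phi_t, &\hat H_t&=H_{t-1}+\xi\xi^T/\phi_t,\\
G_t&=\hat G_t-g_t\chi^T/\psi_t, &H_t&=\hat H_t-\chi\chi^T/\psi_t,\\
f_{t+1}&=f_t-\hat G_t\hat H_t^{-1}\xi, &\phi_{t+1}&=\phi_t-\xi^T\hat H_t^{-1}\xi,\\
g_{t+1}&=g_t-\hat G_t\hat H_t^{-1}\chi, &\psi_{t+1}&=\psi_t-\chi^T\hat H_t^{-1}\chi,\\
x^{(t+1)}&=x^{(t)}+G_tH_t^{-1}\big[(d_t,d_{t-m})^T-U_t^Tx^{(t)}\big].
\end{aligned} \tag{5}
$$

This is a fast transversal filter. For the row of five polynomials $F_t=[x^{(t)},f_t,g_t,G_{t-1}]$, it reads

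$$
F_{t+1}=F_tM_t(z),\qquad\deg M_t\le1. \tag{6}
$$

Given the $2\times5$ matrix $\hat U_t^TF_t$, we obtain $M_t$ and the new values of $\phi,\psi,H$ in $O(1)$ operations. The first entry of $\hat U_t^TF_t$ is $y_t$.

To find these inner products, let $v_s=(u_s,u_{s-m})^T$, and let $[\cdot]_+$ delete negative powers of $z$. Then

$$
\hat U_t^TF_t=Q_t(0)+v_tF_t(0),\qquad\text{where}\quad Q_t=\Big[\sum_{s<t}v_sz^{s-t}F_t\Big]_+ . \tag{7}
$$

We call $S_t=(F_{t+1},Q_{t+1})$ the *state* after step $t$. It has degree at most $n$. Method I maintains truncated states and the products

$$
P(c,L)=M_{c+1}M_{c+2}\cdots M_{c+L}.
$$

**Method II.** Let $\ell$ be an integer for which the following conditions hold.

- **(A1)** We have $n,m\le2^\ell$ and $|u_t|,|d_t|\le1$. The samples and the entries of $R$ are integer multiples of $2^{-\ell}$.
- **(A2)** $R$ is a fixed symmetric Toeplitz matrix with eigenvalues in $[2^{-\ell},2^\ell]$.
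- **(A3)** We have $0\le\omega\le1$. There are integers $0=\sigma_0<\dots<\sigma_j=m$, with $j\le\ell$, such that on the integers of each $(\sigma_{i-1},\sigma_i]$ the window is a given polynomial of degree at most $\ell$, with rational coefficients of at most $\ell$ bits.

These conditions persist when $\ell$ grows, so we may assume that $\ell$ exceeds a suitable absolute constant.

Let $\Sigma\subset\{0,\dots,m\}$ consist of the $\sigma_i$ and one further integer for each complex zero of each nonzero piece. That integer is chosen within distance $1$ of the point of $[0,m]$ nearest to the zero. Then $|\Sigma|=O(\ell^2)$, and polynomial root finding [16] produces $\Sigma$ in $\ell^{O(1)}$ bit operations.

Put $W=12\ell$ and $p=\ell^3$. Let $L_0$ and $N$ be the least powers of two with $L_0\ge2p^3$ and $N\ge\max(n,m,L_0)$. A *block* is an interval $K=(c,c+L]$, where $L$ is a power of two in $[L_0,N]$ and $c\ge0$ is a multiple of $L$. There are at most $\ell+1$ block lengths.

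A time $s$ is *active* for $K$ if it lies in one of the ranges

$$
c-\sigma-WL\le s<c-\sigma+WL,\qquad\sigma\in\Sigma .
$$

Write $w_s=(a_s^T,d_s)^T$ and $\bar R=R\oplus1$, and let $e_*$ be the last unit vector of $\mathbb R^{n+1}$. For integers $\tau\in[c,c+L]$, the *seed matrix* is

$$
B_K(\tau)=\bar R+\sum_{s\text{ inactive}}\omega(\tau-s)\,w_sw_s^T. \tag{8}
$$

Since $0\in\Sigma$,

$$
s\text{ inactive and }\omega(\tau-s)\ne0\quad\Longrightarrow\quad s\le c-WL. \tag{9}
$$

The work for $K$ will use only the samples up to its *horizon* $h=c-2L$. Let $w_s^h$ be $w_s$ with all samples later than $h$ replaced by zero. We form the following matrices, each with $2WL$ columns:

- $X_\sigma$, for $\sigma\in\Sigma$, has the columns $w_s^h$ for $s$ in the range of $\sigma$;
- $E_1$ has $i$th column $e_i$ for $i<n$, and zero columns otherwise;
- $E_2$ has first column $e_*$, and zero columns otherwise.

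Let $V_K=[(X_\sigma)_{\sigma\in\Sigma},E_1,E_2]$. For active $s$ and any $\bar h\ge h$,

$$
w_s^{\bar h}=w_s^h+\sum_{h<i\le\min(s,\bar h)}(u_iE_1+d_iE_2)\,e_{s-i}, \tag{10}
$$

because $s-i<WL+2L\le2WL$. So the range of $V_K$ contains every active $w_s$, whatever the future samples are. The object attached to $K$ is

$$
\Gamma_K(\tau)=V_K^TB_K(\tau)^{-1}V_K .
$$

It is the Galerkin matrix of $B_K(\tau)$ with respect to the seed solutions $B_K(\tau)^{-1}V_K$. The seed solutions themselves are never formed.

We use the following form of Woodbury's identity. Let $B$ be positive definite and $D$ positive semidefinite. Put $\Gamma=V^TB^{-1}V$ and $\Gamma^+=V^T(B+VDV^T)^{-1}V$. Then $\Gamma-\Gamma^+=\Gamma D\Gamma^+$, and so

$$
(I+\Gamma D)^{-1}=I-\Gamma^+D,\qquad\Gamma^+=(I+\Gamma D)^{-1}\Gamma. \tag{11}
$$

*Longest blocks.* If $L=N$, then $WL>m$, and (9) gives $B_K(\tau)=\bar R$.

*From a block to its halves.* Let $K'=(c',c'+2L]$ be the block containing $K$. Its horizon satisfies $c-5L\le h'\le h$, and each range of $K$ lies in the corresponding range of $K'$. Applying (10) to $K'$ with $\bar h=h$ gives $V_K=V_{K'}C$. Every block of $C$ is Toeplitz. Indeed, it is zero, or a shifted rectangular identity, or has $(i,s)$ entry $u_{s-i}$ or $d_{s-i}$ when $h'<s-i\le h$ and zero otherwise.

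Suppose that $s$ is active for $K'$ and inactive for $K$. If $\omega(\tau-s)\neq0$, then $s\le h'$ by (9), so $w_s$ is a column of $V_{K'}$. Let $D(\tau)$ be the diagonal matrix with entry $\omega(\tau-s)$ at the first column labeled by each such $s$, and with zeros elsewhere. Its diagonal consists of $\ell^{O(1)}$ polynomial pieces. Since $B_K=B_{K'}+V_{K'}DV_{K'}^T$, we obtain

$$
\Gamma_K(\tau)=C^T\big(I+\Gamma_{K'}(\tau)D(\tau)\big)^{-1}\Gamma_{K'}(\tau)\,C. \tag{12}
$$

*Shortest blocks.* Let $t\in K$ and $L=L_0$. Once $u_t$ has been read, (10) supplies vectors with entries in $[-1,1]$ such that

$$
w_s=V_K\gamma_s\quad(s<t\text{ active}),\qquad(a_t^T,0)^T=V_K\gamma,\qquad e_*=V_K\gamma_* .
$$

With $D=\sum_{s<t\text{ active}}\omega(t-s)\gamma_s\gamma_s^T$, we have

$$
\bar A^{(t)}:=\bar R+\sum_{s<t}\omega(t-s)w_sw_s^T=B_K(t)+V_KDV_K^T .
$$

Thus (11) yields $\Gamma^+=V_K^T(\bar A^{(t)})^{-1}V_K$ from $\Gamma_K(t)$. The first $n$ rows of $\bar A^{(t)}$ are $[A^{(t)},b^{(t)}]$, so $(\bar A^{(t)})^{-1}e_*$ is a multiple of $(-(x^{(t)})^T,1)^T$. Therefore

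$$
y_t=-\frac{\gamma^T\Gamma^+\gamma_*}{\gamma_*^T\Gamma^+\gamma_*}. \tag{13}
$$

Method II stores $\Gamma_K(\tau)$, in compressed form, at only $p$ *nodes*. These are the $p$ Chebyshev points of $[c,c+L]$, rounded to the nearest integers. Other values are interpolated. Table 1 summarizes both methods.

**Table 1.** *The two methods. The length $L$ is a power of two, and $c$ is a multiple of $L$. Each task is spread evenly over the steps shown.*

| Method | Steps | Task |
|---|---|---|
| I | $(c+L/2,\ c+L]$ | form $P(c-L,L)$ from its two halves, if $L\ge2$ |
| I | $(c+L,\ c+2L]$ | form $S_c \bmod z^{4L}$ |
| I | $t$ | form $y_t$ and $M_t$ by (7) and (5) |
| II | $(c-2L,\ c-L]$ | form $\Gamma_K$ at the nodes of $K=(c,c+L]$ |
| II | $t$ | form $y_t$ by (11) and (13) |

## 3. Analysis of the methods

For Method I we count exact arithmetic operations, so that polynomials of degree $k$ are multiplied in $O(k\log 2k)$ operations. The first lemma shows that a truncated state can be advanced by many steps at once.

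**Lemma 3.1.** *Given $S_c \bmod z^{k+L}$, the product $P(c,L)$, and $v_{c+1},\dots,v_{c+L}$, one can compute $S_{c+L}\bmod z^k$ in $O((k+L)\log(k+L))$ operations.*

*Proof.* Put $t=c+1$ and $P=P(c,L)$. By (6), $F_{t+L}=F_tP$. The matrix $z^{-L}P$ contains no positive power of $z$. Hence the negative powers deleted in the definition of $Q_t$ do not contribute to $Q_{t+L}$, and

$$
Q_{t+L}=\Big[z^{-L}\Big(Q_t+\sum_{i=0}^{L-1}v_{t+i}z^iF_t\Big)P\Big]_+ .
$$

The first $k$ coefficients in both formulas depend only on the first $k+L$ coefficients of $F_t$ and $Q_t$. $\square$

**Theorem 3.2.** *Assume (3), $n\ge2$, and exact arithmetic. After a setup of $O(n)$ operations, the following hold for all real signals.*

(a) *Method I returns $y_t$ in step $t$ and performs $O(\log^2n)$ operations in every step. It stores $O(n+m)$ numbers, or $O(n)$ if $m=\infty$.*

(b) *In any step, $x^{(t)}$ can be produced in $O(n\log n)$ further operations. So can $(A^{(t)})^{-1}b$, for any given $b$.*

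*Proof.* (a) In this proof, $N$ is the least power of two with $N\ge n$, and $L=1,2,4,\dots,N$. For $t\le0$ we have

$$
S_t=\big([0,1/\mu,z^n/\mu,0,0],\,0\big),\qquad M_t=\operatorname{diag}(1,1,1,z,z),\qquad H_t=\Lambda,
$$

and $\phi_{t+1}=\psi_{t+1}=1/\mu$. The results of the tasks with $c\le0$ are therefore known, and those that are needed are written down in the setup.

We check that every other task has its data in time. The two halves of $P(c-L,L)$ are complete by step $c+L/2$.

For the state task with $L<N$, let $c'$ be the multiple of $2L$ in $\{c-3L,c-4L\}$. The state $S_{c'}\bmod z^{8L}$ is complete by step $c'+4L\le c+L$. So are the products of length $L$ that cover $(c',c]$. At most four applications of Lemma 3.1 give $S_c\bmod z^{4L}$.

For $L=N$, truncation loses nothing. The whole state $S_{c-N}$ is complete by step $c+N$, and one application of the lemma gives $S_c$.

At the start of step $t$, the state $S_{t-3}\bmod z^4$ is complete. Advancing it with $M_{t-2}$ and $M_{t-1}$ gives $F_t(0)$ and $Q_t(0)$. Then (7) gives $y_t$, and once $d_t$ is read, (5) gives $M_t$. This takes $O(1)$ operations.

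A task of length $L$ costs $O(L\log2L)$, which is $O(\log2L)$ per step. At most two tasks of each length run at once, so the total is $O(\log^2n)$ per step. Each result of length $L$ is kept for $O(L)$ steps, so the results occupy $O(n)$ locations. We also keep the last $m+O(n)$ samples, or the last $O(n)$ if $m=\infty$.

(b) Let $c_L$ be the largest multiple of $L$ not exceeding $t-1-2L$. The state $S_{c_N}$ is complete. Each interval $(c_{2L},c_L]$ is covered by at most three completed products of length $L$, and $(c_1,t-1]$ consists of two steps. Multiply these products together, starting with the shortest, and apply the result to $F_{c_N+1}$. This gives $F_t$, and hence $x^{(t)}$, in $O(n\log n)$ operations.

Put $Z=(A^{(t)})^{-1}$. From (4) and $(A^{(t-1)})^{-1}=Z+G_{t-1}H_{t-1}^{-1}G_{t-1}^T$, we get

$$
(Z\oplus0)-(0\oplus Z)=\frac{f_tf_t^T}{\phi_t}-\frac{g_tg_t^T}{\psi_t}+(zG_{t-1})H_{t-1}^{-1}(zG_{t-1})^T .
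$$

The right side is a known sum of four matrices of rank at most one. Summing along diagonals expresses $Z$ as a sum of four products of a lower and an upper triangular Toeplitz matrix. These are applied by the FFT. $\square$

We turn to Method II and assume (A1)–(A3) from now on. Costs are bit operations on a random access machine, and "poly" denotes a quantity bounded by a fixed polynomial in $\ell$. The matrices $V_K$, $C$, $D$, $\bar A^{(t)}$, and $B_K^{\pm1}$ all have norm at most $2^{O(\ell)}$. By the first identity in (11), so do the inverses $(I+\Gamma D)^{-1}$ that the method uses.

**Lemma 3.3.** *The nodes $\tau_1,\dots,\tau_p$ of $K$ are distinct, and their Lagrange polynomials satisfy $\sum_j|\lambda_j(\tau)|\le2p$ on $[c,c+L]$. For every integer $\tau$ in this interval,*

$$
\Big\|\Gamma_K(\tau)-\sum_j\lambda_j(\tau)\Gamma_K(\tau_j)\Big\|\le2^{O(\ell)-p}.
$$

*Proof.* Let $\varphi$ be a polynomial of degree less than $p$, with maximum modulus $\|\varphi\|_\infty$ on $[c,c+L]$. The Chebyshev points have Lebesgue constant at most $p$, and Markov's inequality gives $\|\varphi'\|_\infty\le2p^2\|\varphi\|_\infty/L$; see [18]. Rounding moves each point by at most $1/2$, so

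$$
\|\varphi\|_\infty\le p\max_j|\varphi(\tau_j)|+(p^3/L)\|\varphi\|_\infty .
$$

As $L\ge2p^3$, the first two assertions follow.

Let $s$ be inactive and $k=c-s$, so that $\operatorname{dist}(k,\Sigma)\ge WL$. On $k,\dots,k+L$ the window agrees with a single piece $\pi_s$, which is taken to be zero outside the support. If $\pi_s\ne0$, each zero $\zeta$ of $\pi_s$ satisfies $|k-\zeta|\ge WL-1\ge11\ell L$. For complex $|z|\le4L$ it follows that

$$
\Big|\frac{\pi_s(k+z)}{\omega(k)}-1\Big|=\Big|\prod_\zeta\Big(1+\frac z{k-\zeta}\Big)-1\Big|\le e^{4/11}-1<\frac12 .
$$

Extend (8) to the disc $|\tau-c|\le4L$ by using the weights $\pi_s(\tau-s)$. They have nonnegative real parts. The Hermitian part of $B_K(\tau)$ is therefore at least $\bar R$, and $\|B_K(\tau)^{-1}\|\le2^\ell$.

Thus $\Gamma_K$ is analytic and bounded by $2^{O(\ell)}$ on the disc. By Cauchy's estimate, its Taylor polynomial of degree $p-1$ at $c$ has error at most $2^{O(\ell)}4^{-p}$ on $[c,c+L]$. The interpolation error is at most $1+2p$ times as large. $\square$

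Next we describe the compression. All our matrices act between spaces of the form $\mathbb C^{q_1}\oplus\mathbb C^{q_2}\oplus\cdots$, with poly many summands of dimensions $q_i\le2^{O(\ell)}$. For instance, $V_K$ maps $|\Sigma|+2$ copies of $\mathbb C^{2WL}$ into $\mathbb C^n\oplus\mathbb C$.

Give each summand its unitary Fourier basis, and assign the *frequency* $k/q_i$ to its $k$th basis vector. For $J,J'\subset[0,1)$, let $M[J,J']$ be the submatrix of $M$, in these bases, with row frequencies in $J$ and column frequencies in $J'$. Let $\Pi_J$ be the orthogonal projection onto the frequencies in $J$, in whichever space it is applied. Put

$$
\partial_JM=\Pi_JM-M\Pi_J .
$$

Let $q$ be the least power of two that bounds the dimensions of the summands in a given computation. A *sibling block* is a submatrix $M[J,J']$ in which $J$ and $J'$ are the two halves of a dyadic interval and have length at least $1/q$. A *leaf* is a submatrix $M[J,J]$ with $J$ dyadic of length $1/q$. A leaf has at most one row and one column from each summand, so enlarging $q$ only subdivides matrices of size poly.

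We call $M$ *compact* if its leaves are stored entrywise, its sibling blocks are stored as products $UV^*$ with poly columns, and all stored numbers are complex binary fractions of poly bits. A compact matrix occupies $q\cdot\mathrm{poly}$ bits.

We call $M$ *elementary* if each of its blocks between two summands, in the standard bases, is either Toeplitz or square and diagonal with poly polynomial pieces of degree at most $\ell$. The defining numbers must have poly bits. The matrices $V_K$, $\bar R$, $C$, and $D(\tau)$, and their transposes, are elementary. For the Toeplitz part of the next lemma, sharper estimates are given in [2].

**Lemma 3.4.** *Let $M$ be elementary, and let $\delta=2^{-\mathrm{poly}}$.*

(a) *For every interval $J\subset[0,1)$, the matrix $\partial_JM$ is within $\delta$ of a matrix of rank poly.*

(b) *A compact matrix within $\delta$ of $M$ can be computed in $q\cdot\mathrm{poly}$ bit operations.*

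*Proof.* It suffices to treat one block, of size $q_1\times q_2$. Its entries in the Fourier bases are

$$
(q_1q_2)^{-1/2}\sum_{i,j}\zeta^{-i}M_{ij}\eta^j,\qquad\zeta^{q_1}=\eta^{q_2}=1 .
$$

The entries with $\zeta=\eta$ are values of one Laurent polynomial with $O(q)$ terms, and an FFT computes them. Suppose now that $\rho=\eta/\zeta\ne1$.

In a Toeplitz block, the diagonal from $(i_0,j_0)$ to $(i_1,j_1)$ contributes its value times

$$
\frac{\zeta^{-i_0}\eta^{j_0}-\zeta^{-i_1-1}\eta^{j_1+1}}{1-\rho}.
$$

Here $i_0=0$ or $j_0=0$, and $i_1+1=q_1$ or $j_1+1=q_2$. Each term of the numerator thus depends on only one of $\zeta$ and $\eta$. The entry has the form $(\alpha_1(\zeta)+\alpha_2(\eta))/(1-\rho)$, and FFTs give all values of $\alpha_1$ and $\alpha_2$.

In a diagonal block, consider a piece $\varphi$ on $i_0\le i<i_1$. With $\Delta$ the forward difference, put

$$
\Phi=\sum_{\nu=0}^{\ell}\frac{(-\rho)^\nu}{(\rho-1)^{\nu+1}}\,\Delta^\nu\varphi .
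$$

Then $\rho\Phi(i+1)-\Phi(i)=\varphi(i)$, so the piece contributes $\Phi(i_1)\rho^{i_1}-\Phi(i_0)\rho^{i_0}$.

In both cases the entries with $\zeta\ne\eta$ are sums of poly terms

$$
\alpha(\zeta)\,\alpha'(\eta)\,(\zeta-\eta)^{-\nu},\qquad1\le\nu\le\ell+1, \tag{14}
$$

whose factors are bounded by $2^{\mathrm{poly}}$ and can be tabulated to poly bits in $q\cdot\mathrm{poly}$ operations.

Distinct frequencies have circular distance at least $q^{-2}$. Split $J$ into $O(\log 2q)$ subintervals, each of length at most one quarter of the larger of $q^{-2}$ and its distance to the endpoints of $J$. If the frequencies of $\zeta$ and $\zeta_0$ lie in one subinterval and that of $\eta$ lies outside $J$, then

$$
|\zeta-\zeta_0|\le(\pi/8)\,|\zeta_0-\eta|\le0.4\,|\zeta_0-\eta| .
$$

Expand $(\zeta-\eta)^{-\nu}$ in powers of $(\zeta-\zeta_0)/(\zeta_0-\eta)$. The $i$th binomial coefficient has modulus at most $2^{\nu+i}$. The first $k$ terms, each of rank one, therefore leave an entrywise error of at most $5(2q^2)^\nu(0.8)^k$.

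Taking $k=\mathrm{poly}$ gives an explicit approximation of rank poly to $M[J,J^c]$, with any error $2^{-\mathrm{poly}}$. The same holds for $M[J^c,J]$. Up to sign, these are the only nonzero blocks of $\partial_JM$, which proves (a).

For (b), evaluate the factors on the rows and columns of each sibling block, and evaluate the leaves entrywise. Each of the $O(\log 2q)$ levels costs $q\cdot\mathrm{poly}$. $\square$

Repeated use of (12) could multiply the ranks at every level. The next lemma excludes this, because it bounds the ranks directly from the definition of $\Gamma_K$.

**Lemma 3.5.** *There is an $r=\mathrm{poly}$ such that, for all signals, all blocks $K$, and all nodes $\tau$, every sibling block of $\Gamma_K(\tau)$ is within $2^{-p}$ of a matrix of rank at most $r$.*

*Proof.* Write $B=B_K(\tau)=\bar R+Y\Omega Y^T$, where $Y=[w_s]_{\tau-m\le s<\tau}$. The diagonal matrix $\Omega$ has entry $\omega(\tau-s)$ for inactive $s$ and zero for active $s$. Both $Y$ and $\Omega$ are elementary.

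The map $\partial=\partial_J$ obeys the product rule, and $\partial(B^{-1})=-B^{-1}(\partial B)B^{-1}$. With $V=V_K$,

$$
\begin{aligned}
\partial\Gamma_K&=(\partial V^T)B^{-1}V+V^TB^{-1}(\partial V)-V^TB^{-1}(\partial B)B^{-1}V,\\
\partial B&=\partial\bar R+(\partial Y)\Omega Y^T+Y(\partial\Omega)Y^T+Y\Omega\,(\partial Y^T).
\end{aligned}
$$

So $\partial\Gamma_K$ is a sum of six terms. Each is $\partial$ of an elementary matrix, multiplied by matrices of norm $2^{O(\ell)}$. By Lemma 3.4(a) with $\delta=2^{-2p}$, the sum is within $2^{-p}$ of a matrix of rank poly. Finally, $\Gamma_K[J,J']$ is a submatrix of $\partial_J\Gamma_K$ whenever $J'$ is disjoint from $J$. $\square$

We also need the arithmetic of [10], with bounds on the word lengths. We use the standard fact that inverses, positive square roots, and truncated singular value decompositions of dense matrices of size poly can be computed to poly bits in poly operations. Elimination and the classical Jacobi method [8] suffice for this.

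**Lemma 3.6.** *Each of the following operations on compact matrices takes $q\cdot\mathrm{poly}$ bit operations and has a compact result.*

(a) *Forming an adjoint, a product of two matrices, or a linear combination of poly matrices with coefficients of poly bits.*

(b) *Approximating $M^{-1}$ to within $\delta=2^{-\mathrm{poly}}$, if $\|M^{-1}\|\le2^{\mathrm{poly}}$.*

(c) *Truncation. Suppose that $\|M-\Gamma\|\le\varepsilon\le1$, that $\|\Gamma\|\le2^{O(\ell)}$, and that every sibling block of $\Gamma$ is within $2^{-p}$ of rank at most $r$. From $M$ we obtain a matrix within $O(\ell)(\varepsilon+2^{-p})$ of $\Gamma$, with factors of at most $r$ columns and numbers of $O(p)$ bits.*

*Proof.* (a) Only products need comment. Write $M=\sum_{i=0}^{\log_2q}M_i$, where $M_i$ is block diagonal with respect to the dyadic intervals of length $2^{-i}$, and its diagonal blocks are factored with poly columns. Conversely, any sum of poly such matrices is put in compact form by restricting and concatenating the factors. A product $M_iM'_j$ has the same form on level $\min(i,j)$. It is found exactly by applying the finer matrix to the thin factors of the coarser one.

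(b) Since $M^{-1}=(M^*M)^{-1}M^*$, we may assume that $M$ is positive definite. For dyadic $J$ write $H=M[J,J]=H_0+UV^*$. Here $H_0$ is the direct sum of the submatrices on the two halves of $J$, and $U,V$ have poly columns. Then

$$
H^{-1}=H_0^{-1}-H_0^{-1}U\,(I+V^*H_0^{-1}U)^{-1}\,V^*H_0^{-1},
$$

and the middle inverse equals $I-V^*H^{-1}U$. Principal submatrices of $M$ have inverses of norm at most $\|M^{-1}\|$. Hence all norms and dimensions here are at most $2^k$, for some $k=\mathrm{poly}$.

Invert the leaves and apply the formula upward, rounding the factors of each correction to $k'$ fractional bits. The result is a sum over levels as in (a), and each level costs $q\cdot\mathrm{poly}$. A sufficiently small error $e$ on one level becomes at most $2^{O(k)}(e+2^{-k'})$ on the next. Thus $k'=O(k\log 2q)+\log_2(1/\delta)$ suffices.

(c) For a sibling block $UV^*$ and $\theta=2^{-\mathrm{poly}}$, put $S=(U^*U+\theta^2I)^{1/2}$ and $T=(V^*V+\theta^2I)^{1/2}$. Then

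$$
UV^*=(US^{-1})(ST)(VT^{-1})^* ,
$$

and the outer factors have norm at most $1$. The singular values of the small matrix $ST$ differ from those of $UV^*$ by at most $\theta(\|U\|+\|V\|+\theta)$.

Truncate $ST$ to rank $r$. The resulting factors have norm $2^{O(\ell)}$, and we round them, and the leaves, to $O(p)$ bits. Singular value number $r+1$ of $UV^*$ is at most $\varepsilon+2^{-p}$, so for small $\theta$ the block changes by $O(\varepsilon+2^{-p})$. Blocks on one level occupy disjoint rows and columns, and there are $O(\ell)$ levels. $\square$

**Theorem 3.7.** *Assume* (A1)–(A3). *Method II is deterministic, and the following hold with absolute implied constants.*

(a) *In every step $t$, it returns a number within $2^{-\ell}$ of $y_t$ and performs $\ell^{O(1)}$ bit operations. Its setup cost and storage are $(n+m)\ell^{O(1)}$.*

(b) *In any step, $x^{(t)}$ can be produced to within $2^{-\ell}$ in $(n+m)\ell^{O(1)}$ further bit operations.*

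*Proof.* (a) For a block of length $N$, we approximate $V_K$ and $\bar R$ by Lemma 3.4(b) and evaluate $V_K^T\bar R^{-1}V_K$ by Lemma 3.6.

For a shorter block $K$ and each of its nodes $\tau$, we interpolate $\Gamma_{K'}(\tau)$ from the matrices stored for $K'$. We then approximate $C$ and $D(\tau)$ and evaluate (12). Elementary matrices, interpolation coefficients, and inverses are computed to within $2^{-p}$.

In both cases we finish with Lemma 3.6(c), using the rank $r$ of Lemma 3.5. All stored matrices therefore obey the same bounds on rank and word length.

Let $\varepsilon_L$ be the supremum of the errors in the matrices stored for blocks of length $L$. By Lemma 3.3, the interpolated matrix has error at most $2^{O(\ell)}(\varepsilon_{2L}+2^{-p})$. Every exact factor in (12), including the inverse, has norm $2^{O(\ell)}$. Hence there is an absolute constant $\kappa$ such that

$$
\varepsilon_N\le2^{\kappa\ell-p},\qquad\varepsilon_L\le2^{\kappa\ell}(\varepsilon_{2L}+2^{-p}),
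$$

the second bound being valid when $\varepsilon_{2L}+2^{-p}\le2^{-\kappa\ell}$. This condition also ensures the hypotheses of Lemma 3.6(b) and (c). There are at most $\ell+1$ lengths, and $p=\ell^3$. For large $\ell$, induction shows that the condition always holds and that

$$
\varepsilon_L\le2^{O(\ell^2)-\ell^3}.
$$

For $L=L_0$ the matrices $\Gamma_K$ have size poly. In step $t$ we interpolate $\Gamma_K(t)$, return to the standard bases, evaluate (11) and (13) by dense arithmetic, and take the real part. The denominator in (13) is at least $1/\|\bar A^{(t)}\|\ge2^{-O(\ell)}$. The output error is therefore at most $2^{O(\ell^2)-\ell^3}\le2^{-\ell}$, and this part of the step costs poly.

The computation for a block of length $L$ involves only summands of dimension at most $4WL$. This includes the longest blocks, since $n\le N$. It uses each lemma a bounded number of times per node, so it costs $L\cdot\mathrm{poly}$.

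We spread this work over the steps in $(c-2L,c-L]$. It needs the samples up to $h=c-2L$ and the matrices of $K'$, which are complete by step $c'-2L\le c-2L$. One block of each length is in progress at any time, so every step costs poly. Blocks with $c\le L$ have negative horizons and are treated in the setup.

At any time we keep $O(1)$ blocks of each length and the last $O(WN)$ samples. This is $(n+m)\cdot\mathrm{poly}$ bits. Times are recorded relative to the current blocks, so no cost depends on $t$.

(b) By (1), $A^{(t)}=R+Y\Omega Y^T$ with $Y=[a_s]_{t-m\le s<t}$ and $\Omega=\operatorname{diag}(\omega(t-s))$, both elementary. Invert this matrix to within $2^{-p}$ by Lemmas 3.4(b) and 3.6. Form $b^{(t)}$ by the FFT and apply the inverse. $\square$

The proof shows why errors do not accumulate. Each output comes from the raw samples through at most $\ell+1$ stored levels, and nothing computed for one longest block is passed to the next.

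### 3.1. Special cases

The two situations singled out in [3] can now be treated together.

*Case 1.* Suppose that $R$ in (1) is replaced by $\mu R$, and write $y_t(\mu)$ for the output. For example, $R$ may be the identity or the one-dimensional discrete Laplacian.

**Corollary 3.8.** *Assume* (A1)–(A3). *With the costs of Theorem 3.7(a), one can return $y_t(\mu)$ to within $2^{-\ell}$, where $\mu\in[2^{-\ell},2^\ell]$ is any number of $O(\ell)$ bits named in step $t$.*

*Proof.* For $\operatorname{Re}\mu>0$, the Hermitian part of the coefficient matrix is at least $(\operatorname{Re}\mu)R$. So $y_t(\mu)$ is analytic there and bounded by $2^{O(\ell)}/\operatorname{Re}\mu$.

Cover $[2^{-\ell},2^\ell]$ by $O(\ell)$ intervals $[j2^i,(j+1)2^i]$ with $8\le j<16$. On the disc $|\mu-j2^i|\le4\cdot2^i$ we have $|y_t(\mu)|\le2^{O(\ell)}$. Map the nodes of the block $(0,L_0]$ affinely onto the interval. As in Lemma 3.3, interpolation at these points has error $2^{O(\ell)-p}$ and Lebesgue constant at most $2p$.

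The points are binary fractions of $O(\ell)$ bits. Run one copy of Method II for each of these $O(\ell p)$ points, with $\ell$ enlarged by a constant factor, and interpolate the outputs. $\square$

*Case 2.* Many windows in common use are only close to piecewise polynomials.

**Corollary 3.9.** *Assume* (A1) *and* (A2). *Theorem 3.7 and Corollary 3.8 remain true for the following windows, where $\alpha$ is a fixed rational number.*

(a) *$\omega(k)=\alpha-(1-\alpha)\cos\frac{2\pi k}{m+1}$ for $1\le k\le m$, with $\frac12\le\alpha\le1$. This includes the Hann and Hamming windows.*

(b) *$\omega(k)=k^{-\alpha}$ for $1\le k\le m$, with $\alpha>0$.*

(c) *$\omega(k)=\beta^k$ for all $k\ge1$, where $\beta\in[\frac12,1-2^{-\ell}]$ has $\ell$ bits. Here $m$ is to be read as $1/(1-\beta)$ in* (A1) *and in the bounds.*

*Proof.* In all cases $\sum_k\omega(k)\le2^\ell$. Replace $\omega$ by a nonnegative $\tilde\omega$ with $\sum_k|\omega(k)-\tilde\omega(k)|\le\delta\le1$. Then $A^{(t)}$ and $b^{(t)}$ change by at most $n\delta$, and both coefficient matrices have inverses of norm $2^{O(\ell)}$. So $x^{(t)}$ and $y_t$ change by at most $2^{O(\ell)}\delta$, and some $\delta=2^{-O(\ell)}$ suffices.

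In (a), use one Taylor polynomial of degree $O(\ell)$. In (b), use a Taylor polynomial of degree $O(\ell)$ at the midpoint of each interval $[2^i,2^{i+1}]$. In (c), truncate the window at $k=O(\ell/(1-\beta))$. Then $k\log(1/\beta)=O(\ell)$ on the support, and one Taylor polynomial of degree $O(\ell)$ again suffices.

Round the coefficients to poly bits. If a piece $\varphi$ has uniform error at most $\delta'$, replace it by $(\varphi+\delta')/(1+2\delta')$, whose values lie in $[0,1]$. The new window satisfies (A3) with $\ell$ replaced by poly. $\square$

In case (c) we have $A^{(t+1)}=\beta A^{(t)}+(1-\beta)R+\beta a_ta_t^T$. Every step thus combines a change of regularization with a change of rank one.

## 4. Concluding remarks

For the windows and regularizations considered here, the outputs of the related systems (1) can be computed online at polylogarithmic cost per system. Two limitations should be stated.

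(i) Theorem 3.2 concerns exact arithmetic. Method I is algebraically a fast transversal filter, and we make no claim about its numerical stability. The guarantee under rounding belongs to Method II, and it requires a regularization that is bounded below.

(ii) Theorem 3.7 is a complexity result. The exponent of $\ell$ given by our proof is large, and we report no numerical experiments. It remains open whether the same accuracy can be reached with $O(\log^2 n)$ operations per step on words of $O(\ell)$ bits.
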